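# Guaranteeing Takeover in Zero-Sum Coevolution with Local Best Selection: Three Genotypes, but Not Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Luke and Wiegand showed that under complete mixing, single-population coevolution on a transitive, monotone, zero-sum game behaves like a traditional evolutionary algorithm. They asked what survives under partial mixing. We answer this for a model without variation, in which individuals occupy the $N$ sites of a connected graph, play their neighbors, and copy the highest scorer in their neighborhood.

For a strongly transitive zero-sum game with at most three genotypes, one genotype takes over within $3N$ synchronous generations. For *every* such game with four or more genotypes, including $A_{ij}=i-j$, there is a graph on which the population cycles forever. On regular graphs whose degree depends only on the game, takeover can first occur after $2^{\Omega(N)}$ generations, and deciding whether it occurs is PSPACE-hard. If each site is updated with a fixed probability $p<1$, the same boundary separates $O(N^2)$ from $2^{\Omega(N)}$ expected generations, with the lower bound using one site of high degree.

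## 1 INTRODUCTION

A traditional evolutionary algorithm (EA) with its variation operators switched off does something simple: selection continues until one genotype has taken over. A coevolutionary algorithm (CEA) scores individuals by playing them against each other, so even this much needs proof.

Luke and Wiegand (2003) gave conditions under which a single-population CEA with non-parametric selection has the same dynamics as an EA. One is a linear payoff, $A_{ij}=\alpha f_i+\beta f_j+\gamma$ with $\alpha>0$. Another is a constant-sum payoff which is transitive and *monotone*, meaning that a wider gap in quality never produces a smaller margin of victory. Both guarantees assume complete mixing, and the authors asked what can be said when mixing is partial.

There are two things one might hope to keep. The first is exact equivalence with an EA, which fails for simple reasons. The second is much weaker: that selection still settles on some genotype in reasonable time. This seems especially plausible in a transitive zero-sum game. The better individual wins every contest, and inferior individuals earn nothing by playing their own kind.

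We show that the second guarantee has a sharp boundary. For strongly transitive zero-sum games, the boundary depends on the number of genotypes and not on the margins of victory.

| Genotypes | Synchronous updating | Update probability $p<1$ |
|---|---|---|
| 2 | Identical to the EA | Identical to the EA |
| 3 | Takeover within $3N$ generations | Expected time at most $2N^2/p$ |
| 4 or more | Takeover can fail or take time $2^{\Omega(N)}$, and is PSPACE-hard to predict | Takeover is almost sure, but can take time $2^{\Omega(N)}$ |

No further condition on the margins, whether monotonicity, linearity or anything else, can therefore restore the guarantee on all graphs.

These results concern a specific form of partial mixing. Opponents are neighbors in a fixed graph, selection takes the best of the same neighborhood, and there is no variation. The graphs in our lower bounds are built for the purpose, and we make no claim about the usual square grid.

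We first review earlier work and define the model. We then give a small example, prove the guarantee for three genotypes, and construct the counterexamples for four.

## 2 TYPES OF FAILURE UNDER LOCAL MIXING

Spatial populations have been used in coevolutionary search since Hillis (1990). For objective fitness, selection is commonly studied through its takeover time (Goldberg and Deb, 1991), including on lattices (Giacobini et al., 2005). For subjective fitness, two familiar mechanisms can prevent takeover.

The first is *intransitivity*, in which genotypes chase one another around a cycle of victories. It is among the pathologies examined by Watson and Pollack (2001), who also used the transitive greater than game to exhibit loss of gradient between two populations.

The second is *mutual benefit*, in which an inferior genotype survives because it scores well against itself. Nowak and May (1992) demonstrated this for the spatial prisoner's dilemma. That game has a strictly dominant strategy, so their example already shows that having an objective measure is not enough for general payoffs. The closest rigorous results to ours belong to this line. Epperlein and Švígler (2018) construct graphs with arbitrarily long periodic orbits for social dilemmas. Chatterjee et al. (2022) prove PSPACE-hardness for the prisoner's dilemma on subgraphs of the grid. Like them, we obtain hardness by building a computation out of graph gadgets.

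A transitive zero-sum game has neither mechanism. We know of no earlier example in this model where such a game fails to reach takeover. The stationary mixed populations familiar from the prisoner's dilemma do not even exist here (Theorem 1), so any lasting coexistence must keep moving.

One should also ask whether a failure depends on a global clock. Huberman and Glance (1993) observed that Nowak and May's patterns can disappear under asynchronous updating. We therefore treat random updating as well.

## 3 OUR COEVOLUTIONARY MODEL

Let $G$ be a finite, simple, connected graph with $N\ge2$ sites and diameter $D$. Write $\Gamma(v)$ for the set consisting of site $v$ and its neighbors. A population $x$ assigns each site a genotype $x_v\in\{1,\dots,k\}$. Given a payoff matrix $A$, the *utility* of $v$ is

$$u_v=\frac{1}{|\Gamma(v)|}\sum_{w\in\Gamma(v)}A_{x_vx_w}. \tag{1}$$

We call the sum in Equation 1 the *total* of $v$. On a complete graph, Equation 1 is Luke and Wiegand's utility under complete mixing, self-play included.

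In each generation all utilities are computed, and each site is independently *updated* with probability $p\in(0,1]$. An updated site $v$ copies the genotype of a member of $\Gamma(v)$ with greatest utility. All copies are made simultaneously, so $p=1$ is synchronous updating. This selection method is non-parametric: it is local truncation selection with one survivor. Unless stated otherwise, our results hold however ties are broken.

## 4 PRELIMINARIES

**Definition 1** *A population is **mixed** if it contains at least two genotypes. The **takeover time** $T$ is the first generation at which the population is not mixed, or $\infty$ if there is none.*

Note that takeover need not be by the best genotype.

### 4.1 RELATIONSHIPS TO PAYOFF

**Definition 2** *A payoff matrix $A$ is a **ladder** if $A_{ij}=-A_{ji}$ for all $i,j$, and $A_{ij}>0$ whenever $i>j$.*

Up to renaming genotypes, ladders are exactly the zero-sum matrices which are strongly transitive in Luke and Wiegand's sense. Adding a constant to every payoff changes no ranks, so constant-sum matrices are covered too. After rescaling, we assume

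$$1\le A_{ij}\le R\qquad\text{for all } i>j,$$

where $R$ is an integer.

Two examples are the greater than game, $A_{ij}=\operatorname{sign}(i-j)$, and the difference game, $A_{ij}=i-j$. Both satisfy the hypotheses of Luke and Wiegand's Theorem 5. The difference game is also linear, with objective measure $f_i=i$.

The corresponding traditional EA replaces $u_v$ by $x_v$. With $p=1$, its best genotype advances along every edge in each generation, and $T\le D$.

We call a site *positive* or *negative* according to the sign of its utility. Three facts about ladders will be used repeatedly:

- A positive site has a neighbor of lower genotype. In particular, a site of genotype 1 is never positive.
- A site with the highest genotype present is never negative, and it is positive if it has a different neighbor.
- Every mixed population has a positive site, since $G$ is connected.

## 5 OBJECTIVITY IS INSUFFICIENT

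Consider the difference game on eight sites. A central site of genotype 2 is adjacent to all the others. Five of the others have genotype 1 and no further neighbors. The remaining two have genotype 3 and are adjacent to each other.

The sites of genotype 1 have utility $-1/2$, and those of genotype 3 have utility $1/3$. The center has utility $(5-2)/8=3/8$. After one synchronous generation every site has genotype 2, whereas the EA would end with genotype 3.

Thus a middling individual can outscore a better one by having weaker opponents. But selection then replaces those opponents, and the advantage is used up. The rest of the paper turns on whether the supply of weak opponents can be renewed.

## 6 GUARANTEEING TAKEOVER

We begin with what holds for any number of genotypes.

**Theorem 1** *Let $A$ be a ladder. If $p=1$, every mixed population changes in the next generation. If $p<1$, then $T$ is finite with probability 1.*

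**Proof** In a mixed population the greatest utility is positive. Among the sites attaining it, choose $v$ with the lowest genotype. Then $v$ has a neighbor $w$ with $x_w<x_v$. If $w$ is updated, it copies a site of globally greatest utility, so its genotype strictly increases. This proves the first claim.

If $p<1$, then $w$ alone is updated with probability $p(1-p)^{N-1}$. The sum of all genotypes can increase at most $(k-1)N$ times in succession. From every population, the probability of takeover within $(k-1)N$ generations is therefore bounded below by a positive constant. ∎

With three genotypes we can say much more. Call a population *exposed* if some site of genotype 1 has a positive neighbor. Such a site loses genotype 1 when it is updated.

**Lemma 1** *Let $A$ be a ladder with genotypes among $1,2,3$.*

*(a) No site ever changes to genotype 1.*

*(b) If the population is mixed and not exposed, then genotype 3 is present, and every updated site $v$ with a 3 in $\Gamma(v)$ receives genotype 3.*

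**Proof** For (a), suppose $x_v\ne1$ and $v$ has a neighbor of genotype 1. If $v$ has no higher neighbor, then $v$ is positive. Otherwise $x_v=2$ and $v$ has a neighbor of genotype 3, which is positive. In either case $v$ can only copy a positive site, whose genotype is not 1.

For (b), a positive site of genotype 2 would have a neighbor of genotype 1, making the population exposed. So all positive sites have genotype 3, and there is at least one. If $\Gamma(v)$ contains only 3s, the claim is immediate. If it contains a 3 and another genotype, then it contains a positive site: $v$ itself when $x_v=3$, and any neighboring 3 otherwise. Hence $v$ copies a positive site. ∎

With only two genotypes, name them 2 and 3. The population is never exposed, and Lemma 1(b) says that the CEA and the EA have the same update rule.

**Theorem 2** *Let $A$ be a ladder with at most three genotypes. If $p=1$, then $T\le D+2N\le3N$. For every $p\in(0,1]$, we have $\mathbb E[T]\le 2N^2/p$.*

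**Proof** Let $n_i$ be the number of sites of genotype $i$. By Lemma 1(a), $n_1$ never increases.

First let $p=1$. Every exposed generation decreases $n_1$, so there are at most $N$ of them. While the population is mixed and contains a 3, let $r$ be the largest radius of a ball in $G$ consisting entirely of 3s. Then $0\le r\le D-1$.

In any generation $r$ falls by at most 1, because a site which sees only 3s remains a 3. In a mixed, unexposed generation the ball grows by one layer, by Lemma 1(b). At the start of the $j$th such generation, genotype 3 is present and has been present throughout. Therefore

$$(j-1)-N\le r\le D-1.$$

This gives $j\le D+N$, and so $T\le D+2N$.

For general $p$, put

$$\Phi=(N-n_3)+(N+1)\,n_1.$$

In an exposed generation, $n_3$ falls by at most $pN$ in expectation and $n_1$ falls by at least $p$ in expectation. In a mixed, unexposed generation no 3 is lost, and a new one appears with probability at least $p$. In both cases $\Phi$ falls by at least $p$ in expectation.

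The additive drift theorem (He and Yao, 2001) says that a bounded nonnegative process which falls by at least $p$ in conditional expectation at each step before $T$ satisfies $\mathbb E[T]\le\Phi_0/p$. For a mixed initial population, $\Phi_0\le N+(N+1)(N-1)\le2N^2$. ∎

## 7 BEYOND THREE GENOTYPES

A fourth genotype breaks Lemma 1(a). Genotype 4 can make a site of genotype 3 negative, and that site can make a site of genotype 2 negative. The 2 may then see no positive site at all, and copy a 1.

The difficulty is that the 4s are positive and threaten to replace the 3s. We protect the 3s with a better-scoring 3, which needs a continuing supply of 2s to defeat. Those 2s are produced by a still better-scoring 2, which needs a continuing supply of 1s. These are the 1s we have just regenerated, so the loop closes.

Throughout this section, $A$ is a ladder with at least four genotypes. We use its three worst genotypes and its best, which we rename 4.

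### 7.1 THE CONSTRUCTION

Fix an integer $L\ge0$ and a number $\theta\in(0,1)$. Put $b=LR+1$ and $h=bR+1$.

**Definition 3** *A **cell** consists of the following six groups of sites.*

| Group | Number of sites | Permitted genotypes |
|---|---|---|
| floor | $1$ | 1 |
| bits | $h$ | 1 or 2 |
| triggers | $h$ | 2 |
| brakes | $b$ | 2 or 3 |
| ceilings | $R+1$ | 3 |
| roofs | $hR+1$ | 4 |

*Its edges form complete bipartite graphs between these pairs of groups: floor–bits, bits–triggers, triggers–brakes, brakes–roofs, roofs–ceilings, and ceilings–bits.*

**Definition 4** *An **assembly** consists of disjoint cells, each labeled a **pump** or a **gate**, with three additions.*

1. ***Hubs.** Each cell is served by one hub, a further site with permitted genotype 3. A hub is adjacent to all brakes and ceilings of the cells it serves.*
2. ***Links.** A link is an edge from a trigger of a gate to a bit of another gate, or to any floor. Each site meets at most $L$ links.*
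3. ***Leaves.** A leaf is a site of degree one, with the same permitted genotype as its neighbor. Each pump trigger has one leaf. A hub serving $s$ cells has $\lambda_1s$ leaves. Each gate trigger and each roof has $\lambda_2$ leaves. Each floor has $\lambda_3$ leaves.*

Leaves contribute draws, so they shrink a utility without changing its sign.

**Definition 5** *A population on an assembly is **legal** if all genotypes are permitted and, in each gate, all bits agree and all brakes have genotype 3. A gate is **on** if its bits have genotype 1, and **off** otherwise. A pump is **spent** if all its brakes have genotype 2. A legal population is **powered** if, for each hub, at least a fraction $\theta$ of the cells it serves are spent pumps.*

**Lemma 2** *In a legal population:*

*(a) Bits, brakes and ceilings are negative. Roofs are positive. Leaves have utility 0.*

*(b) A floor has utility at most 0. It is negative if it has a link or an adjacent bit of genotype 2.*

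*(c) A trigger is positive if all bits of its cell are 1. It is negative if all bits of its cell are 2 and all brakes are 3.*

*(d) All triggers of a pump have the same utility, which depends only on that pump's bits and brakes. It is 0 if these are all 2.*

**Proof** A bit wins at most $R$ from its floor, wins nothing from triggers, and loses at least $R+1$ to ceilings. A brake or ceiling wins at most $hR$ from triggers or bits, wins nothing from its hub, and loses at least $hR+1$ to roofs. Roofs defeat all their non-leaf neighbors, and leaves only draw. This proves (a). A floor never wins, and it loses to any adjacent 2, which proves (b).

In the first case of (c), the trigger's total is at least $h-bR=1$. In the second it wins only along links, so its total is at most $LR-b=-1$. Finally, pump triggers have no links, which gives (d). ∎

**Lemma 3** *There are positive integers $\lambda_1,\lambda_2,\lambda_3$, depending only on $A$, $L$ and $\theta$, such that in every powered population:*

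*(a) Every positive pump trigger has greater utility than every hub.*

*(b) Every hub has greater utility than every roof and every gate trigger.*

*(c) Every floor has greater utility than every negative bit, ceiling or trigger.*

*We may require $\lambda_2>R(b+R+2)$, and we may take $\lambda_3$ arbitrarily large.*

**Proof** A hub serving $s$ cells has total between $\theta sb$ and $sbR$. Its neighborhood has size $1+s(b+R+1+\lambda_1)$. Hence

$$\frac{\theta b}{b+R+2+\lambda_1}\le u_{\rm hub}\le\frac{bR}{\lambda_1}. \tag{2}$$

The possible utilities of a pump trigger form a finite set depending only on $A$ and $L$. Choose $\lambda_1$ so that $bR/\lambda_1$ is below the least positive member of this set. This gives (a).

The totals of roofs and gate triggers are bounded independently of $\lambda_2$. For all large $\lambda_2$, their utilities lie below the left side of Equation 2. This gives (b).

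With $\lambda_2$ fixed, bits, ceilings and triggers have bounded degree. Their possible negative utilities therefore form a finite set. A floor has utility at least $-(h+L)R/\lambda_3$, which exceeds every member of this set for all large $\lambda_3$. ∎

We fix these leaf counts. Selection now follows four simple rules.

**Lemma 4** *In a powered population, updated sites behave as follows, however ties are broken.*

1. *A bit becomes 1 if all adjacent triggers are negative, and becomes 2 otherwise.*
2. *A pump brake becomes 2 if its pump's triggers are positive, and becomes 3 otherwise.*
3. *A floor becomes 2 if it is linked to a gate which is on, and remains 1 otherwise.*
4. *Every other site keeps its genotype.*

**Proof** A bit sees itself, its floor, ceilings and triggers. If all those triggers are negative, the floor is best by Lemmas 2(a) and 3(c). Suppose instead that some trigger is nonnegative. If the floor is negative, a trigger is best. If the floor has utility 0, all bits of the cell are 1, so the cell's own triggers are positive and again a trigger is best. This proves rule 1.

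A brake sees itself, triggers, roofs and its hub. A ceiling sees itself, bits, roofs and its hub. By Lemmas 2(a) and 3, the hub is best unless a positive pump trigger is visible, in which case a trigger is best. This proves rule 2, and rule 4 for gate brakes and ceilings.

A floor sees itself, negative bits, leaves of utility 0, and any linked triggers. By Lemma 2(c), a linked trigger is positive when its gate is on and negative when it is off. This proves rule 3.

Each trigger, hub and roof has a leaf of utility 0. All its non-leaf neighbors are negative by Lemma 2(a,b), so it keeps its genotype. A leaf sees only its own genotype. ∎

### 7.2 A CYCLING EXAMPLE

**Theorem 3** *Let $A$ be a ladder with at least four genotypes, let $p=1$, and let $\varepsilon>0$. There are a connected graph and a population of period three in which four genotypes survive forever. The worst genotype always occupies at least a fraction $1-\varepsilon$ of the sites.*

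**Proof** Take $L=0$, $\theta=1/3$, and one hub serving three pumps. Write $(y,c)$ for a pump whose bits all have genotype $y$ and whose brakes all have genotype $c$. While the population is powered, Lemmas 2 and 4 give

$$(1,3)\longrightarrow(2,2)\longrightarrow(2,3)\longrightarrow(1,3), \tag{3}$$

because the triggers are positive, zero and negative in the three states respectively.

Start one pump in each state. Exactly one pump is then spent in every generation, so the population remains powered. For large $\lambda_3$, the floor leaves make up at least a fraction $1-\varepsilon$ of the sites. ∎

Consequently, no function of the population can serve as a progress measure which increases in every generation before takeover.

For the greater than game, the cycle can be checked directly. Each cell has one floor, two bits, two triggers, one brake, two ceilings and three roofs. It suffices here to give the hub no leaves, each trigger 1, each roof 27 and each floor 12. This makes 319 sites. The hub always has utility $1/10$, roofs have $3/31$, and ceilings have $-1/7$. The other utilities are:

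| Pump state | Floor | Bit | Trigger | Brake |
|---|---|---|---|---|
| $(1,3)$ | $0$ | $-4/6$ | $1/5$ | $-1/7$ |
| $(2,2)$ | $-2/15$ | $-1/6$ | $0$ | $-4/7$ |
| $(2,3)$ | $-2/15$ | $-1/6$ | $-1/5$ | $-1/7$ |

We can now classify all zero-sum games without draws.

**Corollary 1** *Let $A$ be zero-sum with $A_{ij}\ne0$ for $i\ne j$, and let $p=1$. Takeover occurs from every population on every connected graph if and only if $A$ is transitive and has at most three genotypes.*

**Proof** Theorems 2 and 3 cover transitive matrices. Otherwise there are three genotypes which beat one another cyclically. Place them in blocks of three on a ring of nine sites, with each block beating the next. Within a block, the utilities are negative, zero and positive in that order. The first site copies the preceding block, and the other two keep their genotype. The pattern rotates forever. ∎

Theorem 3 also bears on tournament selection. Suppose each site copies the best of $z$ independent uniform samples from $\Gamma(v)$. A generation then leaves the cycle with probability at most $N(1-1/N)^z$. On this fixed graph, $\mathbb E[T]\ge e^{z/N}/N$, which grows exponentially with the tournament size.

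### 7.3 SLOW TAKEOVER WITHOUT SYNCHRONY

By Theorem 1, random updating eventually destroys any coexistence. However, the hub does not need its pumps to be synchronized. It only needs enough of them to be spent at each moment.

**Theorem 4** *Let $A$ be a ladder with at least four genotypes, and let $0<p<1$. There is $c>0$ such that, for infinitely many $N$, some connected $N$-site graph and initial population satisfy*

$$\Pr\left[T>2^{cN}\right]\ge1-2^{-cN}.$$

*All sites but one have degree bounded in terms of $A$ and $p$.*

**Proof** Take $L=0$, so that each pump has one brake. Put

$$q=\min(p,1-p)^{3(h+1)},\qquad \theta=q/2.$$

Use one hub serving $m$ pumps, all initially in state $(2,2)$. Then $N=\Theta(m)$, and only the hub has unbounded degree.

Consider an idealized process, with the same random choices of updated sites, in which the rules of Lemma 4 are always obeyed. By Lemma 2(d), its pumps are independent Markov chains. The real and idealized processes agree up to and including the first generation which is not powered.

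We claim that each idealized pump is spent at any given generation $t$ with probability at least $q$. For $t\le2$, it suffices that its brake has not been updated, which has probability at least $(1-p)^2\ge q$.

For $t\ge3$, condition on the pump's state at generation $t-3$. One simultaneous update of its bits and brake makes the bits agree. If the pump is not then spent, Equation 3 shows that at most two more such updates make it spent. Let none of these $h+1$ sites be updated in the remaining generations up to $t$. This prescribes $3(h+1)$ independent choices, so it has probability at least $q$. The claim follows.

By the Chernoff bound, the probability that fewer than $qm/2$ pumps are spent at generation $t$ is at most $e^{-qm/8}$. A union bound shows that, with probability at least $1-e^{-qm/16}$, every generation $t\le e^{qm/16}$ is powered. A powered population contains all four genotypes. ∎

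### 7.4 COMPUTING WITH FOUR GENOTYPES

We return to $p=1$ and use the pumps to keep gates working.

A *Boolean network of degree $\kappa$* has binary nodes which are updated synchronously from a given initial state. Each node's next value is a function of at most $\kappa$ nodes, and each node is read by at most $\kappa$ nodes. One node is designated the *alarm*, and it *sounds* when its value is 1. In this subsection, implied constants depend only on $A$ and $\kappa$.

**Lemma 5** *Given a Boolean network of degree $\kappa$ with $m$ nodes, one can construct in polynomial time a connected assembly with bounded degree and $\Theta(m)$ sites, and an initial population, with the following properties.*

*(a) If the alarm never sounds, the population is powered forever.*

*(b) If it first sounds at step $\tau$, there is $t\ge\tau$ such that the population is powered through generation $t$, and genotype 1 is absent at generation $t+2$.*

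**Proof** We divide the proof into four parts.

*Gates.* Give each gate its own hub and three pumps, started in the three states of Equation 3. Take $\theta=1/4$. To make gate $g$ an *input* of another gate $g'$, link the triggers of $g$ to the bits of $g'$ by a perfect matching. By Lemmas 2 and 4, the population stays powered until some floor changes. Until then the gates obey this rule:

> A gate is on in the next generation exactly when it and all its inputs are now off.

In particular, a gate without inputs alternates between on and off. We call it a *clock*.

*Simulation.* Extend the network with a complete binary tree of nodes, all initially 0, whose bottom level has between $m$ and $2m$ nodes. The root copies the alarm, and every other tree node copies its parent. If the alarm never sounds, the bottom nodes remain 0. Otherwise they all become 1 for the first time at the same step, later than $\tau$.

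We use the standard dual-rail encoding (Goldschlager, 1977). Each node $z$ has two *rail* gates, one for $z$ and one for $\neg z$. Write the next value of each rail as a conjunction of clauses in the nodes which $z$ reads. Each clause gets a gate whose inputs are the rails of its literals, and this gate is an input of the rail being computed.

Give each rail a private input clock which is on at even generations. Give each clause gate a private input clock which is on at odd generations. Initially the clause gates are off and the rails encode the network's initial state.

The clocks keep rails off at odd generations and clause gates off at even ones. Suppose the rails encode step $j$ at generation $2j$. At generation $2j+1$, a clause gate is on exactly when all its literals are false. At generation $2j+2$, a rail is on exactly when none of its clauses was false. Thus the rails encode step $j+1$.

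*Outputs.* Call the unnegated rails of the bottom tree nodes *outputs*. There are at least $m$ outputs and $O(m)$ cells, counting pumps. Link the floor of each cell to one trigger of one output, spreading the floors evenly among the outputs.

Each gate now has boundedly many inputs, targets and linked floors, with a bound depending only on $\kappa$. We may therefore fix $L$ before choosing $b$, $h$ and the leaf counts. The assembly has bounded degree and $\Theta(m)$ sites. It is connected because every cell is linked to an output, and the outputs are joined through the tree.

If the alarm never sounds, no output turns on and no floor changes. This proves (a).

*Collapse.* Otherwise all outputs first turn on at the same generation $t\ge\tau$. At generation $t+1$, every floor has genotype 2, and every other site still has a permitted genotype.

The sites of genotype 1 are now floor leaves and possibly bits. Each has a higher neighbor, so each is negative. The only sites which see one of them are floors, floor leaves, bits, triggers and ceilings. The first three kinds see a floor, which is now positive. A trigger sees its own leaves, of utility 0. A ceiling sees a positive roof. No site copies a negative site when a nonnegative one is visible, so genotype 1 is absent at generation $t+2$. ∎

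Unequal degrees were convenient in the construction, but they are not needed. We remove them with an equitable partition (Godsil and Royle, 2001).

**Lemma 6** *Let $G$ be connected, with $N$ sites and maximum degree at most $\Delta$. Put $M=(\Delta+1)!$. There is a connected $(M-1)$-regular graph $G'$ with at most $M(\Delta+1)N$ sites, each labeled as a copy of a site of $G$, such that:*

- *every site of $G$ has a copy;*
- *for each copy $v'$ of $v$, the set $\Gamma(v')$ consists of exactly $M/|\Gamma(v)|$ copies of each member of $\Gamma(v)$.*

**Proof** Write $g_v=|\Gamma(v)|$, and make $Mg_v$ copies of $v$. Partition them into cliques of size $M/g_v$.

For each edge $vw$, split the copies of $v$ into blocks of size $M/g_w$, and the copies of $w$ into blocks of size $M/g_v$. Both sides have $g_vg_w$ blocks. Pair the blocks and join each pair completely.

The resulting graph has the required neighborhoods. Take any connected component. Since $G$ is connected, the component contains a copy of every site. ∎

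If every copy has the genotype of its original, it also has the same utility and sees the same pairs of genotype and utility.

**Theorem 5** *Let $A$ be a ladder with at least four genotypes, and let $p=1$. There is a constant $d$, depending only on $A$, for which the following hold on connected $d$-regular graphs.*

*(a) For infinitely many $N$, there is an $N$-site instance on which the best genotype takes over, but only after $2^{\Omega(N)}$ generations.*

*(b) Given a graph and an initial population, it is PSPACE-hard to distinguish takeover by the best genotype from permanent survival of four genotypes.*

**Proof** Given a Boolean network, apply Lemma 5 and then Lemma 6. Give each copy the initial genotype of its original. The rules of Lemma 4 do not depend on tie-breaking, so copies follow their originals in every update from a powered population. If the alarm never sounds, all four genotypes survive forever.

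Suppose it sounds at step $\tau$. Then $T>\tau$, and the copies agree with their originals through generation $t+1$ of Lemma 5(b). The collapse argument shows that genotype 1 is absent one generation later. At most three genotypes remain, so takeover follows from Theorem 2.

To identify the winner, we show by induction that all copies of roof leaves keep genotype 4 forever. Suppose they have it now. Any copy of a roof $v$ which holds another genotype has total at most

$$\frac{M}{|\Gamma(v)|}\bigl(R(b+R+2)-\lambda_2\bigr)<0.$$

A copy of a roof leaf is nonnegative, and it sees only copies of that leaf and of its roof. It therefore keeps genotype 4. Thus the best genotype takes over exactly when the alarm sounds.

For (a), use a counter with nodes $s_0,\dots,s_{m-1}$ and $c_0,\dots,c_m$. The node $c_0$ is always 1. The others start at 0 and follow

$$s_i\leftarrow s_i\oplus c_i,\qquad c_{i+1}\leftarrow s_i\wedge c_i.$$

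Node $c_{i+1}$ equals 1 once for every two times that $c_i$ does. The alarm $c_m$ therefore sounds, but not before step $2^m$. The graph has $N=\Theta(m)$ sites.

For (b), fix a deterministic one-tape Turing machine which stays within its input and accepts a PSPACE-complete language. Such a machine exists by padding. We may assume that it accepts with its head on the leftmost square. Encode each square by a constant number of nodes, recording its symbol and, if the head is there, the machine's state. Each square's next contents depend only on itself and its two neighbors, so this is a Boolean network of constant degree. Let the alarm test for the accepting state on the leftmost square.

One value of $\kappa$ serves both networks, and hence one value of $d$ serves both claims. ∎

Both parts are tight. If ties are broken by a fixed ordering of sites, the process is deterministic on $k^N$ populations, so any finite takeover time is below $k^N$. For rational $A$, simulating that many generations takes polynomial space, and deciding takeover is PSPACE-complete. Since the graphs are regular, Theorem 5 also holds when sites are ranked by total payoff rather than average payoff.

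## 8 CONCLUSIONS AND FUTURE WORK

We asked how far Luke and Wiegand's guarantee for zero-sum games extends when individuals play their neighbors and copy the best of their neighborhood. For strongly transitive games on arbitrary connected graphs, exact equivalence with an EA is guaranteed for two genotypes and can fail for three. Takeover in polynomial time is guaranteed for three genotypes, and it fails for every such game with four or more. This includes linear games whose objective measure is known in advance. A guarantee for those games must restrict the mixing graph or change the selection method.

Three questions remain open. First, is takeover guaranteed on rings or square grids for any number of genotypes? Second, can local tournaments of fixed size need exponentially many generations on a monotone zero-sum game? Our construction relies on reliably selecting the best neighbor. Third, does the lower bound for random updating hold on graphs of bounded degree, where no hub can average over many pumps?
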